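# Universality of a time-indexed formulation with three or four jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polytope of the time-indexed formulation for single-machine scheduling when the number of jobs is fixed. For two jobs, the Generalized Sousa–Wolsey inequalities complete its description. We show that every rational polytope is a section of this polytope for some instance with three jobs and time-dependent processing times, and for some instance with four jobs and constant processing times. In both settings, the worst-case number of facets and the worst-case facet coefficients are $2^{\Theta(H)}$, where $H$ is the number of periods, and separation is complete for polynomial time. For three jobs with constant or deteriorating processing times, coefficients polynomial in $H$ suffice.

## 1. Introduction

A set $J=\{1,\dots,n\}$ of jobs is to be processed without preemption on one machine. Each job must start in one of the periods of $T=\{1,\dots,H\}$. If job $j$ starts in period $t$, it occupies the periods $t,\dots,t+p_{j,t}-1$, where $p_{j,t}$ is a positive integer. We then say that it *completes* at $t+p_{j,t}$. With
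$$A_{j,t}=\{s\in T: s\le t<s+p_{j,s}\},$$
the time-indexed formulation minimizes a linear cost subject to
$$\sum_{t\in T}x_{j,t}=1\quad\forall j\in J,\tag{1}$$
$$\sum_{j\in J}\sum_{s\in A_{j,t}}x_{j,s}\le 1\quad\forall t\in T,\tag{2}$$
$$x_{j,t}\in\{0,1\}\quad\forall j\in J,\ \forall t\in T.\tag{3}$$
A solution of (1)–(3) is a *schedule*, and $P$ is the convex hull of the schedules. Berghman and Spieksma [3] introduced the Generalized Sousa–Wolsey (GSW) inequalities for $P$. For a job $i$ and periods $t_1<t_2$, they read
$$\sum_{j\ne i}\ \sum_{s\in A_{j,t_2},\,s\le t_1}x_{j,s}+\sum_{s\in A_{i,t_1}}x_{i,s}+\sum_{s=t_1+1}^{t_2}x_{i,s}\le 1.\tag{4}$$
It is shown in [3] that (2) and (4) include all facet-defining inequalities with 0/1 coefficients and right-hand side 1, and that they can be separated efficiently. We ask for how many jobs this list can be extended to a full description of $P$ with moderate coefficients.

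The *size* of a facet is the least value of $\|\alpha\|_\infty$ over all inequalities $\alpha x\le\beta$ with integral $\alpha$ that define it. All instances that we construct satisfy the assumption $H\ge(n+6)p_{\max}$ of [3], where $p_{\max}=\max_{j,t}p_{j,t}$. Each variable then equals 1 in some schedule. Hence, if a facet is written with nonnegative integral coefficients, its right-hand side is at least its size.

### 1.1. Motivation and literature

Most work on $P$ concerns constant processing times, $p_{j,t}=p_j$. It starts with Sousa and Wolsey [15], and Crama and Spieksma [6] treat jobs of equal length. Van den Akker et al. [17] characterize the facets with integral coefficients and right-hand side 1 or 2 for the polytope of partial schedules. Waterer et al. [18] identify these as clique and lifted 5-hole inequalities. Time-dependent processing times, which model learning, deterioration and unrelated machines, are the subject of [3]. Further facets for unrelated machines appear in Berghman et al. [4].

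When $n$ is part of the input, NP-hardness makes a simple description of $P$ unlikely; see Tiwary et al. [16] for unconditional lower bounds on related scheduling polytopes. For fixed $n$ this obstacle disappears, since dynamic programming over sets of jobs, as in Held and Karp [9], solves the problem in $O(H)$ steps. General 0/1 polytopes can have very large facet coefficients (Alon and Vu [1]), but we know of no published superpolynomial lower bound for $P$ with a bounded number of jobs.

The closest results in method are universality theorems for other linear programs. These include two-commodity flow (Itai [10], Ding et al. [8]), slim three-way transportation (De Loera and Onn [7]), and the local marginal polytope (Průša and Werner [12]). Qu and Lee [13] study an arithmetic form of universality for disjunctions of three staircase simplices. From [7,10] we borrow two ideas: removing large coefficients by binary expansion, and encoding equations by flows with equality side constraints. Our Lemma 2 combines a cyclic coupling of quantiles, familiar from optimal transport [5], with the passage to cumulative variables used in cyclic scheduling [2]. For standard polyhedral facts we rely on Schrijver [14].

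### 1.2. Our results

Our lower bounds hold in each of the following classes of instances.

* **Class I.** There are $n\ge3$ jobs, each with processing time $p$ when started in an even period and $q$ when started in an odd period.
* **Class II.** There are $n\ge3$ jobs, and $p_{j,t}=p_t$ is nonincreasing in $t$ (a learning effect).
* **Class III.** There are $n\ge4$ jobs with constant processing times. Job 4 has length $q$, and all other jobs have length $p$.

In each class, every rational polytope is a section of $P$ for an instance of polynomial size. The section is taken along directions that merely exchange two jobs (Theorem 8). For fixed $n$, the worst-case number and size of the facets are both $2^{\Theta(H)}$ (Theorem 10), and separation is complete for polynomial time (Theorem 11).

Fewer jobs do not give exponential coefficients. Call the processing times *non-overtaking* if $t+p_{j,t}$ is nondecreasing in $t$ for each $j$. This covers constant processing times and deterioration. The worst-case facet size is as follows.

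| Processing times | $n=2$ | $n=3$ | fixed $n\ge4$ |
|---|---|---|---|
| constant, or non-overtaking | 1 | between $\Omega(H)$ and $O(H^7)$ | $2^{\Theta(H)}$ |
| arbitrary | 1 | $2^{\Theta(H)}$ | $2^{\Theta(H)}$ |

Thus, time dependence lowers the threshold for exponential coefficients by exactly one job. We do not determine the exact exponent in the polynomial case, nor the threshold when all processing times are equal.

## 2. Facets of small size

The case of two jobs follows easily from the supply–demand theorem and the argument in [3, Theorem 6]. We include it for completeness.

**Theorem 1.** *If $n=2$, then $P$ is described by $x\ge0$, (1), (2) and (4).*

**Proof.** Let $x$ satisfy these constraints. We have $x\in P$ exactly if the supplies $x_{1,s}$ can be transported to the demands $x_{2,t}$ along pairs $(s,t)$ that form a schedule. By the supply–demand theorem and (1), it suffices to show that
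$$\sum_{s\in X}x_{1,s}+\sum_{t\in Y}x_{2,t}\le1$$
for all nonempty $X,Y\subseteq T$ such that each interval of job 1 starting in $X$ meets each interval of job 2 starting in $Y$.

Among all these intervals, let $t_1$ be the earliest last period and $t_2$ the latest first period. If $t_2\le t_1$, all the intervals contain $t_2$, and (2) gives the bound. Otherwise, the two intervals attaining $t_1$ and $t_2$ are disjoint, so they belong to the same job $i$. Each interval of the other job meets both, and hence contains $t_1$ and $t_2$. Each interval of job $i$ contains $t_1$ or starts in $\{t_1+1,\dots,t_2\}$. Now (4) gives the bound. □

We turn to three jobs, with job indices taken modulo 3. A schedule is *cyclic* if its job order is $(1,2,3)$, $(2,3,1)$ or $(3,1,2)$. Let $\rho_j(t)$ be the largest $s\in T$ with $s+p_{j,s}\le t$, or 0 if there is none. For a vector $y$, write $Y_j(t)=\sum_{s\le t}y_{j,s}$, with $Y_j(0)=0$.

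**Lemma 2.** *Let $n=3$, with non-overtaking processing times. A vector $y\ge0$ is a nonnegative combination of cyclic schedules if and only if there are $\omega_1,\omega_2,\omega_3\ge0$ with*
$$Y_j(H)=\omega_1+\omega_2+\omega_3,\qquad Y_j(t)\le Y_{j-1}(\rho_{j-1}(t))+\omega_j\qquad\forall j\in J,\ \forall t\in T.\tag{5}$$

**Proof.** In a cyclic schedule, job $j$ is first or is preceded by job $j-1$. So (5) is necessary: take for $\omega_j$ the total weight of the schedules in which $j$ is first.

Conversely, let $\lambda=\omega_1+\omega_2+\omega_3$, and define $Q_j(\xi)=\min\{t:Y_j(t)\ge\xi\}$ for $0<\xi\le\lambda$. Suppose that $0<\xi\le\lambda-\omega_j$ and $t=Q_j(\xi+\omega_j)$. Then (5) gives $Q_{j-1}(\xi)\le\rho_{j-1}(t)$. As there is no overtaking, job $j-1$ completes by $t$ when it starts in $Q_{j-1}(\xi)$.

Consequently, for each $j$ and each $\xi\in(0,\omega_j]$, we obtain a cyclic schedule by starting jobs $j$, $j+1$, $j+2$ in the periods
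$$Q_j(\xi),\qquad Q_{j+1}(\xi+\omega_{j+1}),\qquad Q_{j+2}(\xi+\omega_{j+1}+\omega_{j+2}).$$
Integrate these schedules over $\xi$, and sum over $j$. For each job $i$, the argument of $Q_i$ runs once through each of $(0,\omega_i]$, $(\omega_i,\omega_i+\omega_{i-1}]$ and $(\omega_i+\omega_{i-1},\lambda]$. Since $Q_i$ equals $t$ on a set of measure $y_{i,t}$, the result is $y$. □

**Theorem 3.** *If $n=3$ and the processing times are non-overtaking, then every facet of $P$ has size $O(H^7)$.*

**Proof.** By symmetry, Lemma 2 also holds for the schedules that are not cyclic, with $j+1$ in place of $j-1$ and with new parameters $\omega'_j$. A vector $x$ satisfying (1) thus lies in $P$ exactly if there is a $y$ with $0\le y\le x$ such that $y$ satisfies (5) and $x-y$ satisfies the symmetric condition.

Substituting $y_{j,t}=Y_j(t)-Y_j(t-1)$, we obtain a system
$$BY+C(\omega,\omega')\le Dx$$
with $N=O(H)$ rows and all entries in $\{0,\pm1\}$. Each row of $B$ has at most one $+1$ and at most one $-1$, so $B$ is totally unimodular. The matrix $C$ has six columns. Expanding along these shows that every minor of $[B\ C]$ has absolute value at most $N^6$.

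By Farkas' lemma, $P$ is described by (1) and the inequalities $(uD)x\ge0$, where $u$ runs through the extreme rays of $\{u\ge0:uB=0,\ uC=0\}$. By Cramer's rule, each ray has a generator whose nonzero entries are, up to sign, minors of $[B\ C]$. For this generator, $uD$ is integral and $\|uD\|_\infty\le N^7$. □

The bound cannot be replaced by a constant.

**Theorem 4.** *Let $q\ge1$ be an integer. For three jobs with constant processing times $1$, $q$ and $4q+1$, and for $H\ge9(4q+1)$, some facet of $P$ has size at least $q/2$.*

**Proof.** We write a schedule as the triple $(s_1,s_2,s_3)$ of its starting periods, and put $\tau=2q+1$. Consider the face of $P$ on which all jobs start by period $4q+1$. On this face, job 3 is last. Hence the number of periods $t\ge\tau$ occupied by jobs 1 and 2 is at most $\min\{q+1,\max\{0,s_3-\tau\}\}$. This is a linear inequality in $x$, so the schedules attaining it span a face $F$ of $P$. The face $F$ contains

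* $(s,1,\tau)$ for $\tau-q\le s<\tau$;
* $(s,\tau+q,\tau+2q)$ for $\tau\le s<\tau+q$;
* $(s,s-q,s+1)$ and $(s-q,s-q+1,s+1)$ for $\tau\le s<\tau+q$.

It does not contain $S^*=(\tau-1,\tau+q,\tau+2q)$. Take a facet that contains $F$ but not $S^*$, and let $\alpha x\le\beta$ define it, with $\alpha$ integral.

By the first two families, $\alpha_{1,s}$ is constant for $\tau-q\le s<\tau$ and constant for $\tau\le s<\tau+q$. Comparing $S^*$ with the second family shows that $\lambda=\alpha_{1,\tau}-\alpha_{1,\tau-1}\ge1$. The third family then gives $\alpha_{2,s-q+1}-\alpha_{2,s-q}=\lambda$ for $\tau\le s<\tau+q$. Summing yields $\alpha_{2,\tau}-\alpha_{2,\tau-q}\ge q$. □

## 3. Sections of $P$ and facets of large size

Let $\chi_{j,t}$ be the unit vector of the variable $x_{j,t}$. An *exchange* is a vector
$$\chi_{1,s}-\chi_{2,s}-\chi_{1,t}+\chi_{2,t},\qquad s\ne t.$$
We call $K\subseteq\mathbb R^k$ an *exchange section* of $P$ if
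$$K=\Big\{z:\ x^0+\varepsilon\sum_{i=1}^kz_ir_i\in P\Big\}$$
for a rational point $x^0$, a rational $\varepsilon>0$, and exchanges $r_1,\dots,r_k$ with disjoint supports. This property is preserved by rational translation, by positive rational scaling, and by fixing some coordinates at rational values. Restricting the directions is essential, since with arbitrary directions every polytope is a section of a simplex.

We pass from linear systems to schedules through an auxiliary flow problem. A *network* on the $R\times C$ grid has nodes $(r,c)$, $1\le r\le R$, $1\le c\le C$, with rows numbered downwards. It has a nonempty set of arcs, each joining two horizontally or vertically adjacent nodes, with at most one arc per pair. Each arc $e$ has a color $\kappa(e)\in\{1,2,3\}$ and a positive integral capacity $u_e$.

Given values $f_e$ on the arcs, let $\delta_k(v)$ be the outflow minus the inflow at node $v$ on arcs of color $k$. For a vector $b$ indexed by the nodes, $f$ is a *$b$-flow* if $|f_e|\le u_e$ for all arcs $e$, and
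$$\delta_1(v)=\delta_2(v)=\delta_3(v)-b_v\quad\text{for all nodes }v.\tag{6}$$
Reversing an arc does not affect the existence of a $b$-flow.

Let $M\in\{0,\pm1\}^{m\times d}$ have no zero column, and define
$$Z(M)=\{My:y\in[-1,1]^d\}.$$
The *span* of a column consists of the rows from its first to its last nonzero entry. We say that $M$ has *width at most $w$* if each row lies in at most $w$ spans. This always holds for $w=d$.

**Lemma 5.** *Let $M$ have width at most $w$. There is a network on the $4m\times(2w+1)$ grid, with distinct nodes $v_i^+,v_i^-$ for $1\le i\le m$, that has the following property. If $b$ equals $z_i$ at $v_i^+$, equals $-z_i$ at $v_i^-$, and is zero elsewhere, then a $b$-flow exists if and only if $z\in Z(M)$.*

**Proof.** For each row $i$ of $M$, let $U_i$ and $L_i$ be the paths formed by the entire grid rows $4i-2$ and $4i-1$. Their arcs point right, and have color 3 and capacity $w$. Their leftmost nodes are $v_i^+$ and $v_i^-$, respectively.

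As spans are intervals, we can give each column $h$ of $M$ a number $\pi(h)\in\{1,\dots,w\}$ so that columns with the same number have disjoint spans. If $h$ has span $\{i',\dots,i''\}$, let $\Gamma_h$ be the boundary of the rectangle with grid rows $4i'-3,\dots,4i''$ and grid columns $2\pi(h)$ and $2\pi(h)+1$. Direct this cycle downwards on its left side and upwards on its right side, and give its arcs capacity 1.

If $M_{ih}=1$, the left arc of $\Gamma_h$ between $U_i$ and $L_i$ receives color 2. If $M_{ih}=-1$, the right one does. All other arcs of $\Gamma_h$ receive color 1. The cycles are node-disjoint, and share no arc with the paths.

The equations $\delta_1=\delta_2$ say that consecutive arcs of a cycle carry equal values if their colors agree, and opposite values otherwise. Together with the capacities, they are equivalent to the existence of $y\in[-1,1]^d$ such that $\Gamma_h$ carries $y_h$ on color 1 and $-y_h$ on color 2. In that case, $\delta_1$ equals $-y_h$ at the tail and $y_h$ at the head of each arc of color 2 in $\Gamma_h$, and vanishes at all other nodes. So $\delta_1$ sums to $-(My)_i$ over $U_i$ and to $(My)_i$ over $L_i$.

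It remains to satisfy $\delta_3=\delta_1+b$. Off the paths, both sides are zero. On a path, the equations are solvable exactly if their right-hand sides sum to zero. For both $U_i$ and $L_i$, this means $z_i=(My)_i$. The flow on an arc of the path is then, up to sign, the sum of $\delta_1$ over the nodes to its right. This sum has at most $w$ nonzero terms, each in $[-1,1]$, so the capacities are respected. □

The next lemma is the main step.

**Lemma 6.** *Consider a network on the $R\times C$ grid, one of the classes I–III, and a number $n$ of jobs allowed in that class. There are processing times in that class with $p_{\max}=O(C^2(R+C))$ such that the following holds for every $H\ge(n+6)p_{\max}$. There are distinct periods $a_v$, a rational point $\bar x$ and a positive integer $\Lambda$ such that, for every $b$, the point*
$$x(b)=\bar x+\frac1\Lambda\sum_vb_v(\chi_{1,a_v}-\chi_{2,a_v})$$
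*lies in $P$ if and only if a $b$-flow exists.*

**Proof.** Until the last paragraph, let $n=3$ in classes I and II, and $n=4$ in class III.

*Placing the grid on a line.* Reverse arcs so that all of them point down or right. Put
$$\ell(r,c)=4Cr+4(C+1)c,\qquad W=4C+3,\qquad p=\ell(R,C)+3,\qquad q=p+W.$$
The numbers $\ell(v)$ are distinct multiples of 4, because $\ell(r,c)/4\equiv c\pmod C$ determines $c$, and then $r$.

An *incidence* is a pair $(e,v)$ in which $v$ is an end of the arc $e$. For $e=(v,v')$, define $\theta(e,v)=\ell(v)$ if $e$ points down, and $\theta(e,v)=\ell(v)+2$ if $e$ points right. Further, define
$$\eta_e=\theta(e,v')=\theta(e,v)+W.$$
This equals $\ell(v')+3$ in the first case and $\ell(v')+1$ in the second. Hence different incidences have different values of $\theta$, and every incidence satisfies
$$1\le\ell(v)\le\theta(e,v)\le\ell(v)+3\le p.\tag{7}$$
Moreover, $\theta$ is even at tails and odd at heads.

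*The variables.* We use the following starting periods.

| Class | $a_v$ | $s_{e,v}$ | $t_e$ |
|---|---|---|---|
| I, III | $\ell(v)$ | $p+\theta(e,v)$ | $2p+\eta_e$ |
| II | $p+1-\ell(v)$ | $(W+3)p+(W+1)\theta(e,v)$ | $(2W+5)p+\eta_e$ |

The variables that may be nonzero are divided into $n$ *slots*.

* Slot 1 contains $x_{j,a_v}$ for each node $v$ and each $j\in\{1,2,3\}$.
* Slot 2 contains one variable $x_{j,s_{e,v}}$ for each incidence $(e,v)$. Here $j=\kappa(e)$, except that $j=4$ in class III when $v$ is the tail of $e$.
* Slot 3 contains $x_{j,t_e}$ for each arc $e$ and each $j\in\{1,2,3\}\setminus\{\kappa(e)\}$.
* In class III, slot 4 contains $x_{j,t_e+p}$ for each arc $e$ and each $j\in\{\kappa(e),4\}$.

*The processing times.* In classes I and III these are determined by $p$ and $q$. In both classes, a variable of slot 1 has length $p$. A variable of slot 2 has length $q$ at a tail and length $p$ at a head; in class I this holds because $p$ is odd.

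In class II, writing $\theta=\theta(e,v)$, we set
$$p_{a_v}=(W+2)(p+\ell(v))-1,\qquad p_{s_{e,v}}=(W+2)p-W\theta+(\eta_e-\theta),\qquad p_{t_e}=p.$$
The first value exceeds $(W+2)p$ and decreases as $a_v$ increases. Since $\eta_e-\theta\in\{0,W\}$, the second lies between $2p$ and $(W+2)p$, and is nonincreasing in $\theta$. These values therefore extend to a nonincreasing function on $T$ with maximum $O(Wp)$. In this class, a job started in $a_v$ completes at $(W+3)p+(W+1)\ell(v)$.

In all classes, the following properties hold.

(i) The starting periods of each slot precede those of the next slot, and the intervals of each slot have a period in common. For slot $k$ this period is $kp$ in classes I and III. In class II the three common periods are $p$, $(2W+5)p$ and $(2W+6)p$.

(ii) A job of slot 1 started in $a_v$ completes by $s_{e,v'}$ if and only if $\ell(v)\le\theta(e,v')$. By (7), this is equivalent to $\ell(v)\le\ell(v')$.

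(iii) The job of slot 2 started in $s_{e,v}$ completes exactly at $t_e$. In class III, a job of slot 3 started in $t_e$ completes exactly at $t_e+p$.

*Standard schedules.* For an incidence $(e,v)$ and a job $i\in\{1,2,3\}\setminus\{\kappa(e)\}$, define $S(e,v,i)$ as follows. Job $i$ starts in $a_v$, the slot 2 variable of $(e,v)$ is selected, and the job in $\{1,2,3\}\setminus\{\kappa(e),i\}$ starts in $t_e$. In class III, the remaining job starts in $t_e+p$. By (ii) and (iii), this is a schedule, which we call *standard*. Put
$$\Lambda=4\sum_eu_e,\qquad\bar x=\frac1\Lambda\sum_{e,v,i}u_e\,S(e,v,i).$$

We claim that only standard schedules can have positive weight in a convex combination that equals $x(b)$. A schedule with positive weight uses only variables from the slots, and by (i) it uses exactly one from each slot. Suppose these belong to the node $v_1$, the incidence $(e_2,v_2)$, and the arcs $e_3,\dots,e_n$. By (ii) and (iii),
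$$\ell(v_1)\le\ell(v_2),\qquad\eta_{e_2}\le\dots\le\eta_{e_n}.$$

Let $\Phi$ be the linear function with coefficient $-\ell(v)$ on the slot 1 variables of $v$, coefficient $\ell(v)-\eta_e$ on the slot 2 variable of $(e,v)$, and coefficient $\eta_e$ on the slot $n$ variables of $e$. Its other coefficients are zero. On our schedule it takes the value
$$\big(\ell(v_2)-\ell(v_1)\big)+\big(\eta_{e_n}-\eta_{e_2}\big)\ge0.$$
Equality holds exactly if $v_1=v_2$ and $e_2=\dots=e_n$. Since each job occurs once, this is the case exactly if the schedule is standard. Now $\Phi(\bar x)=0$ and $\Phi(\chi_{1,a_v}-\chi_{2,a_v})=0$, so $\Phi(x(b))=0$. The claim follows.

*The weights form a flow.* By the claim, $x(b)\in P$ exactly if
$$\Lambda x(b)=\sum_{e,v,i}\lambda(e,v,i)\,S(e,v,i)$$
for nonnegative weights with sum $\Lambda$. Consider an arc $e=(v,v')$ of color $k$, with indices in $\{1,2,3\}$ taken modulo 3. Its two slot 2 variables and the variable $x_{k+2,t_e}$ give
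$$\begin{aligned}\lambda(e,v,k+1)+\lambda(e,v,k+2)&=2u_e,\\ \lambda(e,v',k+1)+\lambda(e,v',k+2)&=2u_e,\\ \lambda(e,v,k+1)+\lambda(e,v',k+1)&=2u_e.\end{aligned}$$
The nonnegative solutions are
$$\lambda(e,v,k+1)=\lambda(e,v',k+2)=u_e+f_e,\qquad\lambda(e,v,k+2)=\lambda(e,v',k+1)=u_e-f_e,$$
with $|f_e|\le u_e$. Conversely, weights of this form sum to $\Lambda$, and their combination agrees with $\Lambda\bar x$ outside slot 1. In period $a_v$, it differs from $\Lambda\bar x$ for jobs 1, 2 and 3 by
$$\delta_3(v)-\delta_2(v),\qquad\delta_1(v)-\delta_3(v),\qquad\delta_2(v)-\delta_1(v).$$
These three numbers equal $b_v$, $-b_v$ and $0$ exactly if (6) holds at $v$. This proves the equivalence.

Finally, all starting periods used above are at most $4p_{\max}$. If there are further jobs, start each further job $j$ in period $(j+1)p_{\max}$, and set this variable to 1 in $\bar x$. These jobs overlap neither each other nor any interval of the slots, so the equivalence is unaffected. □

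In the remainder of the paper, a class and a number $n$ of jobs allowed in it are fixed.

**Theorem 7.** *If $M\in\{0,\pm1\}^{m\times d}$ has no zero column and has width at most $w$, then $Z(M)$ is an exchange section of $P$ for an instance in the class with $p_{\max}=O(w^2(m+w))$. Any $H\ge(n+6)p_{\max}$ may be used.*

**Proof.** Apply Lemma 6 to the network of Lemma 5. In $x(b)$, the number $z_i/\Lambda$ multiplies the exchange on the periods $a_{v_i^+}$ and $a_{v_i^-}$. These exchanges have disjoint supports. □

In classes I and III, the processing times depend only on $m$ and $w$. So a single polytope $P$ has all these sets $Z(M)$ as sections.

**Theorem 8.** *Every polytope $K=\{z:Bz\le g\}$ with integral $B$ and $g$ is an exchange section of $P$ for an instance in the class with $H$ polynomial in the encoding length of $B$.*

**Proof.** Suppose that the entries of $B$ have at most $L+1$ binary digits. For each coordinate $h$ and each $0\le k<L$, write the equations
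$$y_{h,0}=z_h,\qquad y'_{h,k}-y_{h,k}=0,\qquad y_{h,k+1}-y_{h,k}-y'_{h,k}=0.$$
They force $y_{h,k}=2^kz_h$. Hence $(Bz)_i$ can be expressed in the $y_{h,k}$ with coefficients in $\{0,\pm1\}$. Using this expression, add the equations $(Bz)_i+\sigma_i=g_i-N$. Here $N$ is a positive integer that bounds all $2^L|z_h|$ and all $g_i-(Bz)_i$ on $K$.

The system has a solution with all variables in $[-N,N]$ exactly if $z\in K$. If $M$ is its coefficient matrix, then
$$K=\{z:(z,0,g-N\mathbf 1)/N\in Z(M)\},$$
and Theorem 7 applies. □

Facets of an exchange section carry over to $P$.

**Lemma 9.** *Let $K\subseteq\mathbb R^k$ be a full-dimensional exchange section of $P$, with exchanges $r_1,\dots,r_k$, and let $cz\le\gamma$ define a facet of $K$. Then $P$ has a facet such that every inequality $\alpha x\le\beta$ defining it satisfies $(\alpha r_1,\dots,\alpha r_k)=\lambda c$ for some $\lambda>0$.*

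**Proof.** The map $z\mapsto x^0+\varepsilon\sum_iz_ir_i$ sends $K$ into $P$, and hence sends $\mathbb R^k$ into the affine hull of $P$. Choose one inequality for each facet of $P$, and substitute this map. We obtain a finite description of $K$, which must contain a positive multiple of $cz\le\gamma$. The choice of inequalities is immaterial, since the slacks of two inequalities defining the same facet agree on the affine hull up to a positive factor. □

Thus every nonzero integral vector occurs, up to a positive factor, as $(\alpha r_1,\dots,\alpha r_k)$ for a facet of some instance in the class. We now obtain tight bounds in terms of $H$.

**Theorem 10.**

(a) *For each $k\ge1$, the class contains processing times with $p_{\max}=O(k)$ such that, for every $H\ge(n+6)p_{\max}$, the polytope $P$ has at least $2^k$ facets of size at least $2^{k-3}$.*

(b) *For arbitrary processing times, $P$ has at most $2^{(n+1)2^nH}$ facets, each of size at most $(n+1)^{nH/2}$.*

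*Hence, for fixed $n$, the worst-case number and size of the facets in the class are both $2^{\Theta(H)}$.*

**Proof.** For (a), consider the full-dimensional polytope
$$K=\Big\{z\in\mathbb R^k:\sum_{i=1}^k2^{k-i}|z_i|\le1\Big\}.$$
For $i=1,\dots,k$ in turn, write the three equations
$$y_i^+-y_i^-=z_i,\qquad\sigma_i-\sigma_{i-1}-\sigma'_{i-1}-y_i^+-y_i^-=0,\qquad\sigma_i-\sigma_i'=0,$$
omitting $\sigma_0$ and $\sigma'_0$. They imply $\sigma_k=\sum_i2^{k-i}(y_i^++y_i^-)$. So a solution with all variables in $[0,1]$ exists only if $z\in K$. Conversely, for $z\in K$, taking for $y^+$ and $y^-$ the positive and negative parts of $z$ gives such a solution.

The coefficient matrix $M$ has $3k$ rows and width at most 5, and $M[0,1]^{4k}=\frac12(Z(M)+M\mathbf 1)$. By Theorem 7, $K$ is an exchange section of $P$ with $p_{\max}=O(k)$.

The polytope $K$ has $2^k$ facets, with normals $(\pm2^{k-1},\dots,\pm2,\pm1)$. No two normals are positive multiples of each other, so Lemma 9 gives $2^k$ distinct facets of $P$. If an integral $\alpha$ defines one of them, then $\lambda=|\alpha r_k|\ge1$. It follows that $4\|\alpha\|_\infty\ge|\alpha r_1|\ge2^{k-1}$.

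For (b), take the acyclic digraph with nodes $(U,t)$, where $U\subseteq J$ and $1\le t\le H+1$. For $t\le H$, it has an arc from $(U,t)$ to $(U,t+1)$. For each $j\notin U$, it also has an arc from $(U,t)$ to $(U\cup\{j\},\min\{t+p_{j,t},H+1\})$. Schedules correspond to paths from $(\emptyset,1)$ to $(J,H+1)$. So $P$ is a linear image of a unit flow polytope with at most $(n+1)2^nH$ inequalities. The preimages of distinct facets are distinct faces, which bounds the number of facets.

To bound the size of a facet $F$, choose $\dim P$ affinely independent schedules $S$ in $F$, and a schedule $S_0$ outside $F$. Every solution of the equations $\alpha S-\beta=0$ and $\alpha S_0-\beta=-1$ defines $F$. The equations are linearly independent, and each has $n+1$ nonzero coefficients, all $\pm1$. By Cramer's rule, a positive multiple of a basic solution has, up to sign, minors of order $\dim P\le nH$ as its nonzero entries. Hadamard's inequality gives the bound. □

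By Theorems 1 and 3, part (a) fails for two jobs, and for three jobs with non-overtaking processing times. So does Theorem 8, as one sees by applying Lemma 9 to the triangle $\{z\ge0:z_1+2^kz_2\le1\}$.

## 4. Separation beyond the GSW inequalities

The algorithm of [3] finds a violated GSW inequality by inspecting pairs of variables in the support of $x$. We consider the task that remains when it finds none.

INPUT: an instance, and a rational vector $x\ge0$ that satisfies (1), (2) and (4).

QUESTION: is $x$ cut off by some valid inequality for $P$?

For two jobs the answer is always no, by Theorem 1. We write PTIME for the class of problems solvable in polynomial time.

**Theorem 11.** *In each of the classes I–III, with a fixed number of jobs, this problem is PTIME-complete under logarithmic-space reductions.*

**Proof.** The flow polytope in the proof of Theorem 10(b) has polynomial size. So the problem is in PTIME, by linear programming.

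Evaluating a Boolean circuit of AND and NOT gates on a given input is PTIME-complete (Ladner [11]). Since PTIME is closed under complement, so is deciding whether the output is false. By inserting double negations, we may assume that each AND gate has two distinct predecessors.

Take a variable $y_g$ for each input and each gate $g$. Write equations that fix the inputs at their values and the output at 1. For $g=\neg a$, write $y_g+y_a=1$. For $g=a\wedge b$, write
$$y_a-y_g-\sigma_g=0,\qquad y_b-y_g-\sigma'_g=0,\qquad y_a+y_b-y_g+\sigma''_g=1.$$
Let $M$ be the coefficient matrix of this system and $z$ its right-hand side. By induction on the gates, the system has a solution with all variables in $[0,1]$ exactly if the output is true. Equivalently, the output is true exactly if $2z-M\mathbf 1\in Z(M)$.

Apply Lemma 5 with $w=d$ and $\pi(h)=h$, and then apply Lemma 6. We obtain an instance and a point $x$ such that $x\notin P$ exactly if the output is false. The periods, the processing times, $\Lambda$ and the entries of $\Lambda x$ are polynomially bounded integers given by explicit formulas. They can be computed in logarithmic space.

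We can also test in logarithmic space whether $x\ge0$ and whether $x$ satisfies (1), (2) and (4). If it passes, we output the instance and $x$. Otherwise $x\notin P$, and we output a fixed input from the same class whose answer is yes. Such an input exists. Indeed, Theorem 10(a) provides an instance with a facet of size greater than 1, and for this instance the rational polytope given by $x\ge0$, (1), (2) and (4) strictly contains $P$. □

## References

[1] N. Alon, V.H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997) 133–160.

[2] J.J. Bartholdi III, J.B. Orlin, H.D. Ratliff, Cyclic scheduling via integer programs with circular ones, Oper. Res. 28 (1980) 1074–1085.

[3] L. Berghman, F.C.R. Spieksma, Valid inequalities for a time-indexed formulation, Oper. Res. Lett. 43 (2015) 268–272.

[4] L. Berghman, F.C.R. Spieksma, V. T'kindt, Solving a time-indexed formulation for an unrelated parallel machine scheduling problem by preprocessing and cutting planes, RAIRO Oper. Res. 55 (2021) S1747–S1765.

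[5] M. Colombo, L. De Pascale, S. Di Marino, Multimarginal optimal transport maps for one-dimensional repulsive costs, Canad. J. Math. 67 (2015) 350–368.

[6] Y. Crama, F.C.R. Spieksma, Scheduling jobs of equal length: complexity, facets and computational results, Math. Program. 72 (1996) 207–227.

[7] J.A. De Loera, S. Onn, All linear and integer programs are slim 3-way transportation programs, SIAM J. Optim. 17 (2006) 806–821.

[8] M. Ding, R. Kyng, P. Zhang, Two-commodity flow is equivalent to linear programming under nearly-linear time reductions, arXiv:2201.11587, 2022.

[9] M. Held, R.M. Karp, A dynamic programming approach to sequencing problems, J. Soc. Indust. Appl. Math. 10 (1962) 196–210.

[10] A. Itai, Two-commodity flow, J. ACM 25 (1978) 596–611.

[11] R.E. Ladner, The circuit value problem is log space complete for P, SIGACT News 7 (1) (1975) 18–20.

[12] D. Průša, T. Werner, Universality of the local marginal polytope, IEEE Trans. Pattern Anal. Mach. Intell. 37 (2015) 898–904.

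[13] Y. Qu, J. Lee, Arithmetic universality and integer decomposition in disjunctions of three staircase simplices, arXiv:2611.21345, 2026.

[14] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[15] J.P. Sousa, L.A. Wolsey, A time indexed formulation of non-preemptive single machine scheduling problems, Math. Program. 54 (1992) 353–367.

[16] H.R. Tiwary, V. Verdugo, A. Wiese, On the extension complexity of scheduling, arXiv:1902.10271, 2019.

[17] J.M. van den Akker, C.P.M. van Hoesel, M.W.P. Savelsbergh, A polyhedral approach to single-machine scheduling problems, Math. Program. 85 (1999) 541–572.

[18] H. Waterer, E.L. Johnson, P. Nobili, M.W.P. Savelsbergh, The relation of time indexed formulations of single machine scheduling problems to the node packing problem, Math. Program. 93 (2002) 477–494.
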